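\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\negl}{O(N^{-\infty})}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Smoothed Analysis and Quantitative Universality for the Smallest Singular Value via Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H$ be a real $N\times N$ matrix whose entries are independent and centered, with variance $1/N$ and sub-exponential tails, and let $G$ be an independent Gaussian matrix with the same normalization. A theorem of Wang states that for $\lambda>N^{-1/2+\eps}$ the smallest singular value of $(H+\lambda G)/\sqrt{1+\lambda^2}$ can be coupled with that of a Gaussian matrix so that, with overwhelming probability, they differ by at most $N^{-2+o(1)}/\log(1+\lambda^2)$. We give a short proof. It uses rigidity of the unperturbed matrix, \'Sniady's monotonicity theorem, and three elementary lemmas on Gaussian vectors. No quantitative analysis of Dyson Brownian motion is needed.

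For the same matrices $H$, we also give a new derivation of the rate $N^{-1/2+o(1)}$ in the universality of the smallest singular value.
\end{abstract}

\tableofcontents

\section{Introduction}

The accuracy with which a linear system can be solved is limited by the smallest singular value of its matrix. Smoothed analysis, introduced by Spielman and Teng \cite{ST04}, studies such quantities after a little noise has been added to the input. For an arbitrary input, Gaussian noise makes a very small singular value unlikely \cite{SST06}. For a random input one can ask for more, namely how quickly the noise brings the smallest singular value to its Gaussian law. Wang \cite{Wan22} answered this question and applied the answer to the rate of convergence in universality. The purpose of this paper is to prove these two results by simpler means.

\subsection{Overview and our contributions}

Edelman \cite{Ede88} found the law of the smallest singular value of a square Gaussian matrix. Tao and Vu \cite{TV10} proved that it is universal, with error $O(N^{-c})$ for a small $c>0$. Che and Lopatto \cite{CL19} extended universality to sparse matrices using the Dyson Brownian motion of singular values.

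Wang showed that two coupled copies of this process are within $N^{o(1)}/(N^2t)$ of each other at the hard edge after time $t$. His proof adapts the method of Bourgade \cite{Bou22}. It requires rigidity along a family of interpolating trajectories, a stochastic advection equation, finite speed of propagation, a short-range approximation and a bootstrap. Bourgade, Cipolloni and Huang \cite{BCH24} later found a more direct dynamical argument. It works under much weaker hypotheses, but gives the larger error $N^{-1+o(1)}(Nt)^{-1/2}$.

We obtain Wang's bound without estimating the dynamics. We keep only one qualitative fact about them: the singular values of $A+\lambda G$ are stochastically increasing in those of $A$. This is due to \'Sniady \cite{Sni02} for complex matrices and to Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS24} for real ones; see also \cite{Mat26}. Its proof takes a few lines and is recalled in Appendix \ref{app:aux}. Monotonicity has also been used to prove rigidity for Dyson Brownian motion, for instance in \cite{AH23}. Our contribution is to show that, after a modification of $N^{o(1)}$ rows, it yields the sharp relaxation rate.

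\subsection{Models and main results}

Let $H$ be an $N\times N$ matrix with independent real entries such that
\begin{equation}\label{eq:A1}
H_{ij}=N^{-1/2}h_{ij},\qquad \E h_{ij}=0,\qquad \E h_{ij}^2=1,
\end{equation}
and, for some fixed $\theta>0$,
\begin{equation}\label{eq:A2}
\P(|h_{ij}|>u)\le\theta^{-1}\exp(-u^\theta),\qquad u>1.
\end{equation}
Its singular values are $\sigma_1(H)\le\dots\le\sigma_N(H)$. A \emph{Ginibre matrix} is an $N\times N$ matrix with i.i.d.\ $\mathcal N(0,N^{-1})$ entries. The letter $G$ denotes a Ginibre matrix, independent of any matrix to which it is added.

\begin{definition}[Overwhelming probability and stochastic domination]
We write $\negl$ for a quantity that is $O(N^{-D})$ for every $D>0$. An event holds with \emph{overwhelming probability} if its complement has probability $\negl$. We write $X\prec Y$ if, for every $\eps>0$, we have $X\le N^\eps Y$ with overwhelming probability.
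\end{definition}

\begin{theorem}[{\cite[Theorem 1]{Wan22}}]\label{thm:smooth}
Let $H$ satisfy \eqref{eq:A1} and \eqref{eq:A2}, and fix $\eps_0>0$. For each $\lambda>N^{-1/2+\eps_0}$ there is, on an extension of the probability space, a Ginibre matrix $G'$ independent of $H$ such that
\begin{equation}\label{eq:smooth}
\left|\sigma_1(H+\lambda G)-\sqrt{1+\lambda^2}\,\sigma_1(G')\right|\prec\frac{\sqrt{1+\lambda^2}}{N^2\log(1+\lambda^2)}.
\end{equation}
The estimate is uniform in $\lambda$.
\end{theorem}

In \cite{Wan22} one letter stands for both $G$ and $G'$. The proof there produces $\sigma_1(G')$ from a coupled process, and the statement has to be read as a coupling. Indeed, take $H$ Ginibre and $\lambda=1$. If \eqref{eq:smooth} held with $G'=G$, exchanging $H$ and $G$ would give $|\sigma_1(H)-\sigma_1(G)|\prec N^{-2}$. This is impossible, because these variables are independent and have density at most $N$ (Lemma \ref{lem:density}). Our coupling is by quantiles, whereas Wang's is by common Brownian motions.

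\begin{theorem}[{\cite[Theorem 2]{Wan22}}]\label{thm:univ}
Let $H$ satisfy \eqref{eq:A1} and \eqref{eq:A2}. For every $\eps>0$ and all large $N$,
\begin{equation}\label{eq:univ}
\sup_{r\in\R}\big|\P(N\sigma_1(H)>r)-\P(N\sigma_1(G)>r)\big|\le N^{-1/2+\eps}.
\end{equation}
\end{theorem}

Wang's formulation allows a shift of $r$ by $N^{-\delta}$ and an error $N^\eps\max(N^{-1+\delta},N^{-1/2})$. It follows from \eqref{eq:univ} for every $\delta\in(0,1)$. We do not treat the further results of \cite{Wan22} on condition numbers, complex entries or almost square matrices.

\subsection{Outline of proofs}

By rigidity, the singular values of $H$ and of a Ginibre matrix agree up to a shift of the index by $N^\eps$. Let $A$ and $B$ be two matrices related in this way. We pass from $A$ to $B$ in four moves, with $m\approx N^{3\eps}$.
\begin{enumerate}
\item Set the $m$ smallest singular values of $A$ to zero.
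\item Move up to a matrix with $m$ very large Gaussian rows, whose other rows lie below $B$. This is possible because the Gaussian rows push the spectrum up by more than the shift allowed by rigidity.
\item Set these $m$ rows to zero.
\item Move up to $B$.
\end{enumerate}
Now add the noise $\lambda G$. By monotonicity, the second and fourth moves can only increase $\sigma_1$ in law. The first and third are explicit Gaussian computations. For $\lambda\le1$, each has a relative cost of about $N^{-2}/(\lambda^2N^{-1})$, the square of a small singular value divided by the variance of a noise entry. This ratio, $1/(N\lambda^2)$, is the rate in Theorem \ref{thm:smooth}. The first move uses the averaging over signs familiar from Gaussian testing problems \cite{IS03}. The third uses the classical secular equation for an added row, which also appears in recent work on the Spielman--Teng conjecture \cite{SSS25,Gon26}.

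To deduce Theorem \ref{thm:univ} we remove the noise by moment matching, following \cite{TV11,EYY11,Wan22}. The difficulty is that the indicator of $\{\sigma_1>r\}$ is not smooth. The argument of \cite[Appendix C]{Wan22} bounds off-diagonal resolvent entries by $N^{C\eps}(Ny)^{-1/2}$ at heights $y\ll N^{-1}$. We were unable to justify that step, and we proceed differently. We first make a few rows and columns Gaussian by a central limit theorem, an idea that goes back to \cite{TV10}. Once the Gaussian rows are integrated out, the indicator becomes an analytic function of each remaining entry, up to a negligible error.

\subsection{Notations and paper organization}

We fix $0<\eps<1/200$, take $N$ large, and set
\[
\ell=\lceil N^\eps\rceil,\qquad m=\ell^3.
\]
Constants $C$ may change from line to line, and the exponent in $\ell^C$ does not depend on $\eps$. A \emph{standard} Gaussian vector or matrix has i.i.d.\ $\mathcal N(0,1)$ entries. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Symmetric matrices are ordered as quadratic forms.

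For an $n\times N$ matrix $R$ with $n\le N$, let $\sigma_1(R)\le\dots\le\sigma_n(R)$ be the square roots of the eigenvalues of $RR^\top$. If $R$ is obtained from such a matrix $M$ by deleting $q$ rows, Cauchy interlacing gives
\begin{equation}\label{eq:interlace}
\sigma_k(M)\le\sigma_k(R)\le\sigma_{k+q}(M).
\end{equation}
We write $\widetilde R=\left(\begin{smallmatrix}0&R\\R^\top&0\end{smallmatrix}\right)$ for the symmetrization of $R$.

Theorem \ref{thm:smooth} is proved in Section \ref{sec:smooth} and Theorem \ref{thm:univ} in Section \ref{sec:univ}. Appendix \ref{app:aux} states the known results that we use. Appendix \ref{app:univ} proves two lemmas needed only for Theorem \ref{thm:univ}.

\section{Smoothed Analysis and Gaussian Approximation}\label{sec:smooth}

\subsection{Rigidity and monotonicity}

For $0\le k\le N$ define $\gamma_k\in[0,2]$ by $\frac1\pi\int_0^{\gamma_k}\sqrt{4-x^2}\,\dd x=k/N$. Put $\gamma_k=0$ for $k<0$ and $\gamma_k=2+N(k-N)$ for $k>N$. Since the density is decreasing, $(\gamma_k)$ and $(\gamma_k^2)$ are nondecreasing convex sequences on $\mathbb Z$. Moreover $k/N\le\gamma_k\le2k/N$ for $0\le k\le N$.

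\begin{definition}[Regular matrices]
An $N\times N$ matrix $A$ is \emph{regular} if $\gamma_{k-\ell}\le\sigma_k(A)\le\gamma_{k+\ell}$ for all $1\le k\le N$.
\end{definition}

We use the following two known facts; see Appendix \ref{app:aux}.

\begin{lemma}[Rigidity \cite{AEK14}]\label{lem:rigid}
A matrix satisfying \eqref{eq:A1} and \eqref{eq:A2} is regular with overwhelming probability.
\end{lemma}

\begin{lemma}[Monotonicity \cite{Sni02,BGKS24}]\label{lem:mono}
Let $A,B$ be deterministic real $N\times N$ matrices with $\sigma_j(A)\le\sigma_j(B)$ for all $j$. Then for all $\lambda>0$, $k$ and $r$,
\[
\P(\sigma_k(A+\lambda G)>r)\le\P(\sigma_k(B+\lambda G)>r).
\]
\end{lemma}

We also record the secular equation. Let $R$ be a deterministic $(N-q)\times N$ matrix, and let $M$ be obtained by adding $q$ rows with i.i.d.\ $\mathcal N(0,s)$ entries. Then $\sigma_1(M)\le\sigma_1(R)$, and for $0\le r<\sigma_1(R)$,
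\begin{equation}\label{eq:secular}
\P(\sigma_1(M)>r)=\P\Big(\Xi_0\Xi_0^\top>r^2\big(s^{-1}+\Xi(RR^\top-r^2)^{-1}\Xi^\top\big)\Big).
\end{equation}
Here $\Xi_0$ and $\Xi$ are independent standard Gaussian matrices of sizes $q\times q$ and $q\times(N-q)$. To see this, use orthogonal invariance to assume that $R=(0,S)$ with $S=(RR^\top)^{1/2}$, and write the new rows as $\sqrt s\,(\Xi_0,\Xi)$. The Schur complement of the positive block $S^2-r^2$ in $MM^\top-r^2$ is then $s\,\Xi_0\Xi_0^\top-r^2-sr^2\,\Xi(S^2-r^2)^{-1}\Xi^\top$.

\subsection{Local relaxation at the hard edge}

Given $\lambda>0$, set
\begin{equation}\label{eq:param}
s=\frac{\lambda^2}{N},\qquad \rho=\frac{6m\sqrt{1+\lambda^2}}{N},\qquad \omega=\frac{\rho^2}{s}=\frac{36m^2(1+\lambda^{-2})}{N}.
\end{equation}
Thus $s$ is the variance of a noise entry, $\rho$ will bound the small singular values, and $\omega$ is the ratio described in the outline.

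\begin{proposition}\label{prop:relax}
Suppose that $m\omega\le1$. Uniformly in deterministic regular matrices $A,B$ and in $r\ge0$,
\[
\P\big(\sigma_1(A+\lambda G)>r+11m\omega\rho\big)\le\P\big(\sigma_1(B+\lambda G)>r\big)+\negl.
\]
\end{proposition}

We need one lemma for each of the first three moves. The first says that the noise hides the smallest singular values of $A$.

\begin{lemma}\label{lem:erase}
Suppose that $\omega\le1$. Let $A=\diag(a_1,\dots,a_N)$ with $|a_1|,\dots,|a_m|\le\rho$, and let $A_0=\diag(0,\dots,0,a_{m+1},\dots,a_N)$. Then for all $r$,
\[
\P(\sigma_1(A+\lambda G)>r)\le e^{5m\omega}\,\P(\sigma_1(A_0+\lambda G)>r)+\negl.
\]
\end{lemma}

\begin{proof}
Multiply $a_1,\dots,a_m$ by independent uniform signs. This does not change the law of the singular values of $M=A+\lambda G$. With respect to the law of $A_0+\lambda G$, the law of $M$ now has density
\[
\prod_{k\le m}e^{-a_k^2/(2s)}\cosh\Big(\frac{a_kM_{kk}}{s}\Big)\le\exp\Big(\frac{\omega}{2s}\sum_{k\le m}M_{kk}^2\Big),
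\]
where we used $\cosh x\le e^{x^2/2}$. Since $|a_k|\le\rho\le\sqrt s$ for $k\le m$, the matrix $M$ satisfies $\sum_{k\le m}M_{kk}^2\le9ms$ with overwhelming probability. On this event the density is at most $e^{5m\omega}$.
\end{proof}

The second says that $m$ Gaussian rows move the whole spectrum up by $2\ell$ places.

\begin{lemma}\label{lem:shift}
Let $\Xi$ be an $m\times N$ standard Gaussian matrix. With overwhelming probability, for all $1\le k\le N$ and all $x\in\R^N$ with $x_1=\dots=x_{k-1}=0$,
\[
\sum_j\gamma_{j-\ell}^2\,x_j^2+\gamma_{k+\ell+1}^2\,|\Xi x|^2\ge\gamma_{k+\ell}^2\,|x|^2.
\]
\end{lemma}

\begin{proof}
Put $p=2\ell$ and $d=\gamma_{k+\ell+1}^2-\gamma_{k+\ell}^2\in[0,\gamma_{k+\ell+1}^2]$. Convexity gives $\gamma_{j-\ell}^2\ge\gamma_{k+\ell}^2+(j-k-p)d$ for all $j$. Let $y$ be the part of $x$ supported on $k\le j\le k+p$. It suffices to show that
\[
Q:=|\Xi x|^2+\sum_{j>k+p}(j-k-p)\,x_j^2\ge p\,|y|^2.
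\]
Let $\xi_j$ be the columns of $\Xi$, and let $P$ be the orthogonal projection onto the span of those with $k\le j\le k+p$. It has rank at most $p+1$ and is independent of the other columns. By Lemma \ref{lem:gauss} and a union bound, with overwhelming probability we have $|\Xi y|\ge\frac12\sqrt m\,|y|$ and $|P\xi_j|\le2\sqrt p$ for all $k$, all $y$ and all $j>k+p$. Since $\Xi y=P\Xi x-\sum_{j>k+p}x_jP\xi_j$, the Cauchy--Schwarz inequality gives
\[
\frac m4|y|^2\le\Big(|\Xi x|+2\sqrt p\sum_{j>k+p}|x_j|\Big)^2\le\Big(1+4p\sum_{i=1}^N\frac1i\Big)Q.
\]
The claim follows because $m=\ell^3\gg p^2\log N$.
\end{proof}

The third says that the variance of a Gaussian row hardly matters. It also gains a factor that will cancel the loss in Lemma \ref{lem:erase}.

\begin{lemma}\label{lem:row}
Let $R$ be a deterministic $(N-1)\times N$ matrix with $\sigma_m(R)\le\rho$. For $v>0$, let $M_v$ be obtained by adding a row with i.i.d.\ $\mathcal N(0,v)$ entries. Uniformly in $v>0$ and $r\ge0$,
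\[
\P\big(\sigma_1(M_v)>r+11\omega\rho\big)\le e^{-5\omega}\,\P\big(\sigma_1(M_s)>r\big)+\negl.
\]
\end{lemma}

\begin{proof}
Let $r'=r+11\omega\rho$. We may assume $r'<\sigma_1(R)$, as otherwise the left side vanishes. In particular $r\le\rho$. By \eqref{eq:secular} with $q=1$,
\[
\P(\sigma_1(M_v)>r)=\P\Big(|g_0|>r\sqrt{v^{-1}+S(r)}\Big),\qquad S(r)=\sum_{k=1}^{N-1}\frac{g_k^2}{\sigma_k(R)^2-r^2},
\]
where the $g_k$ are independent standard Gaussians. The same formula holds at $r'$. With overwhelming probability $g_1^2+\dots+g_m^2\ge1$. On this event $S(r)\ge\rho^{-2}$, so $s^{-1}\le\omega S(r)$. As $S(r')\ge S(r)$, we get
\[
r'\sqrt{v^{-1}+S(r')}-r\sqrt{s^{-1}+S(r)}\ge\big(r'-r(1+\omega)\big)\sqrt{S(r)}\ge10\omega.
\]
The hazard rate of $|g_0|$ is at least $\sqrt{2/\pi}>1/2$, so $\P(|g_0|>u+10\omega)\le e^{-5\omega}\,\P(|g_0|>u)$ for all $u\ge0$. Apply this conditionally on $g_1,\dots,g_{N-1}$.
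\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:relax}]
By orthogonal invariance of $G$ we may take $A=\diag(\sigma_1(A),\dots,\sigma_N(A))$. Let $A_0$ be as in Lemma \ref{lem:erase}, and put
\[
B_0=\diag(0,\dots,0,\gamma_{m+1-\ell},\dots,\gamma_{N-\ell}).
\]
The singular values of $B_0$ lie below those of every regular matrix. Let $\Xi$ be an $m\times N$ standard Gaussian matrix. For $1\le i\le m$, let $B_i$ be $B_0$ with its first $i$ rows, which are zero, replaced by the first $i$ rows of $N^2\Xi$. We make two observations.

First, with overwhelming probability $\sigma_k(A_0)\le\sigma_k(B_m)$ for all $k$. This is trivial for $k\le m$. For $k>m$, Lemma \ref{lem:shift} and $\gamma_{k+\ell+1}\le N^2$ give $|B_mx|\ge\gamma_{k+\ell}|x|$ on a subspace of dimension $N-k+1$. Hence $\sigma_k(B_m)\ge\gamma_{k+\ell}\ge\sigma_k(A_0)$.

Second, $B_i+\lambda G$ and $B_{i-1}+\lambda G$ differ only in row $i$. This row is independent of the matrix $R$ of the other rows, and its entries are i.i.d.\ centered Gaussians of variance $N^4+s$ and $s$, respectively. The last $N-m$ rows of $R$ are those of $B_0+\lambda G$, so \eqref{eq:interlace} gives $\sigma_m(R)\le\sigma_{2m}(B_0+\lambda G)$. Let $G_0$ be another Ginibre matrix. Both $G_0$ and $(G_0+\lambda G)/\sqrt{1+\lambda^2}$ are regular with overwhelming probability, and $\gamma_{2m+\ell}\le6m/N$. By Lemma \ref{lem:mono},
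\[
\P\big(\sigma_{2m}(B_0+\lambda G)>\rho\big)\le\P\big(\sigma_{2m}(G_0+\lambda G)>\rho\big)+\negl=\negl.
\]
So, with overwhelming probability, Lemma \ref{lem:row} applies conditionally on $R$.

Now put $r'=r+11m\omega\rho$, and note that $\sigma_m(A)\le\gamma_{m+\ell}\le\rho$. Since $e^{5m\omega}\le e^5$, the following inequalities hold up to additive errors $\negl$:
\begin{align*}
\P(\sigma_1(A+\lambda G)>r')
&\le e^{5m\omega}\,\P(\sigma_1(A_0+\lambda G)>r') &&\text{by Lemma \ref{lem:erase},}\\
&\le e^{5m\omega}\,\P(\sigma_1(B_m+\lambda G)>r') &&\text{by Lemma \ref{lem:mono}, given $\Xi$,}\\
&\le \P(\sigma_1(B_0+\lambda G)>r) &&\text{by Lemma \ref{lem:row}, $m$ times,}\\
&\le \P(\sigma_1(B+\lambda G)>r) &&\text{by Lemma \ref{lem:mono}.}\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}

If $\lambda>N^4$, take $G'=G$. By Weyl's inequality the left side of \eqref{eq:smooth} is at most $\|H\|+\|G\|$. By \eqref{eq:A2} this is at most $2N$ with overwhelming probability, and $2N$ is smaller than the right side.

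Let $N^{-1/2+\eps_0}<\lambda\le N^4$, and take $\eps<\eps_0/5$, so that $m\omega\le1$. Put $\delta=11m\omega\rho$. Let $F$ be the conditional distribution function of $X=\sigma_1(H+\lambda G)$ given $H$. Let $F_0$ be the distribution function of $\sqrt{1+\lambda^2}\,\sigma_1(G)$, which is also that of $\sigma_1(G_0+\lambda G)$. Suppose that $H$ is regular. Applying Proposition \ref{prop:relax} to $H$ and $G_0$ in both orders and averaging over $G_0$, we obtain
\begin{equation}\label{eq:cdf}
F(r)\le F_0(r+\delta)+\negl,\qquad F_0(r)\le F(r+\delta)+\negl\qquad(r\ge0).
\end{equation}

The function $F$ is continuous for every $H$, so $U=F(X)$ is uniform on $[0,1]$ and independent of $H$. Put $Y=F_0^{-1}(U)$. Using fresh randomness, sample $G'$ from the Ginibre law conditioned on $\sqrt{1+\lambda^2}\,\sigma_1(G')=Y$. Then $G'$ is a Ginibre matrix independent of $H$.

Since $X=F^{-1}(U)$ almost surely, \eqref{eq:cdf} and Lemma \ref{lem:rigid} give
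\[
\P\big(\min(X,Y)\le r,\ \max(X,Y)>r+\delta\big)=\negl
\]
uniformly in $r\ge0$. If $|X-Y|>2\delta$ and $Y\le\rho$, this event occurs for some $r\in\delta\mathbb Z\cap[0,\rho+\delta]$. There are at most $N$ such values of $r$, because $\omega\ge1/N$. Also $Y\le\rho$ with overwhelming probability, by Lemma \ref{lem:rigid}. Therefore, with overwhelming probability,
\[
|X-Y|\le2\delta\le C\ell^{12}\,(1+\lambda^{-2})\,\frac{\sqrt{1+\lambda^2}}{N^2}.
\]
Finally $(1+\lambda^{-2})\log(1+\lambda^2)\le1+\log(1+\lambda^2)\le C\log N$. The construction of $G'$ does not depend on $\eps$, which is arbitrarily small, so \eqref{eq:smooth} follows. \qed

\section{Quantitative Universality}\label{sec:univ}

All square random matrices in this section satisfy \eqref{eq:A1} and \eqref{eq:A2} with a common $\theta$, and the estimates are uniform over this class. We write $d(H,H')$ for the L\'evy distance between the laws of $N\sigma_1(H)$ and $N\sigma_1(H')$. It is at most their Kolmogorov distance. It is also at most $a$ if the two variables can be coupled to lie within $a$ of each other with probability at least $1-a$.

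\subsection{Gaussian replacement of one row}

Set $\eta=m^3/N$. Call a matrix $R$ \emph{good} if $\sigma_{4m}(R)\le\eta$ and, for all $y\ge\eta$, every entry of $(\widetilde R-\ii y)^{-1}$ has modulus at most $2$.

\begin{lemma}\label{lem:good}
The matrix $R$ obtained from $H$ by deleting a given set $T$ of at most $m$ rows is good with overwhelming probability.
\end{lemma}

\begin{proof}
By \eqref{eq:interlace} and Lemma \ref{lem:rigid}, $\sigma_{4m}(R)\le\gamma_{5m+\ell}\le\eta$. The resolvent bound is trivial for $y\ge1$. For $\eta\le y\le1$ put $\cG=(\widetilde H-\ii y)^{-1}$. By Lemma \ref{lem:local} and a union bound over a fine grid of $y$, with overwhelming probability all entries of $\cG-m_{\rm sc}(\ii y)I$ have modulus at most $m^{-5/4}$ for all these $y$. Since $\frac12\le|m_{\rm sc}(\ii y)|\le1$, we get $\|(\cG_{TT})^{-1}\|\le3$. By the Schur complement formula, the entries of $(\widetilde R-\ii y)^{-1}$ are $\cG_{ab}-\cG_{aT}(\cG_{TT})^{-1}\cG_{Tb}=\cG_{ab}+O(m^{-3/2})$.
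\end{proof}

The following central limit theorem in a weighted norm is proved in Appendix \ref{app:clt}.

\begin{lemma}\label{lem:clt}
Let $X\in\R^N$ have independent coordinates with mean $0$, variance $1$ and tails as in \eqref{eq:A2}. Let $\Omega\ge I$ be a deterministic symmetric matrix, and put $\kappa=\max_j(\Omega^{-1})_{jj}$. For each $p\ge2$ one can couple $X$ with a standard Gaussian vector $\xi$ so that
\[
\big(\E|\Omega^{-1}(X-\xi)|^p\big)^{1/p}\le C(p,\eps,\theta)\,\sqrt N\,\kappa^{1-\eps}.
\]
\end{lemma}

\begin{proposition}\label{prop:replace}
If $H'$ is obtained from $H$ by replacing one row or column with independent $\mathcal N(0,N^{-1})$ entries, then $d(H,H')\le\ell^CN^{-1/2}$.
\end{proposition}

\begin{proof}
By transposition it is enough to treat a row. Write the old row as $X^\top/\sqrt N$ and the new one as $\xi^\top/\sqrt N$. Condition on the matrix $R$ of the other rows, which we may assume is good, and take $\Omega=(I+\eta^{-2}R^\top R)^{1/2}$. The lower right block of $(\widetilde R-\ii y)^{-1}$ is $\ii y(R^\top R+y^2)^{-1}$. Hence $((R^\top R+y^2)^{-1})_{jj}\le\min(2/y,1/y^2)$ for $y\ge\eta$, and
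\[
(\Omega^{-1})_{jj}=\frac{2\eta}{\pi}\int_0^\infty\big((R^\top R+\eta^2+u^2)^{-1}\big)_{jj}\,\dd u\le C\eta\log N.
\]
By Lemma \ref{lem:clt} with $p=1/\eps$ and Markov's inequality, there is a coupling in which $|\Omega^{-1}(X-\xi)|\le\tau:=\ell^{13}N^{-1/2}$ with probability at least $1-1/N$.

Let $\Pi$ be the spectral projection of $R^\top R$ onto $[0,\eta^2]$. Its rank is at least $4m$, so $|\Pi\xi|\ge2$ with overwhelming probability. We work on these two events. As $\|\Pi\Omega\|\le\sqrt2$, we also have $|\Pi X|\ge1$.

By \eqref{eq:interlace}, both $\sigma_1(H)$ and $\sigma_1(H')$ are at most $\eta$. Take a unit vector $v$ with $|Hv|=\sigma_1(H)$. Then $|Rv|\le\eta$, so $|\Omega v|\le\sqrt2$, and $a=\langle X-\xi,v\rangle$ satisfies $|a|\le\sqrt2\,\tau$. The vector $v'=v+a\,\Pi\xi/|\Pi\xi|^2$ satisfies
\[
\langle\xi,v'\rangle=\langle X,v\rangle,\qquad|R(v'-v)|\le|a|\eta,\qquad|v'|\ge1-|a|.
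\]
Thus $(1-|a|)\sigma_1(H')\le|H'v'|\le\sigma_1(H)+|a|\eta$, which gives $\sigma_1(H')\le\sigma_1(H)+3\tau\eta$. The same argument applies with $X$ and $\xi$ exchanged. Hence $N|\sigma_1(H)-\sigma_1(H')|\le3m^3\tau$.
\end{proof}

\subsection{Quantitative moment comparison}

For a deterministic $(N-m)\times N$ matrix $R$, put $\Psi_r(R)=\P(\sigma_1(M)>r)$, where $M$ is obtained by adding $m$ rows with i.i.d.\ $\mathcal N(0,N^{-1})$ entries. The next lemma is proved in Appendix \ref{app:analytic}.

\begin{lemma}\label{lem:analytic}
Let $R$ be good with $\sigma_1(R)\ge\ell/N$, and let $0<r\le\ell/(2N)$. For each $(i,j)$ there is a holomorphic function $\psi$ on the disc $|x|<m^{-16}$ such that $|\psi|\le3$ and, uniformly for real $x$ in this disc,
\[
\Psi_r(R+xe_ie_j^\top)=\psi(x)+\negl.
\]
\end{lemma}

\begin{proposition}\label{prop:compare}
Suppose that the first $m$ rows and the first $m$ columns of both $H$ and $H'$ are Gaussian. Suppose also that $\E h_{ij}^3=\E(h'_{ij})^3$ and $|\E h_{ij}^4-\E(h'_{ij})^4|\le t$ for all $i,j$. Then $d(H,H')\le\ell^C(t+N^{-1/2})$.
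\end{proposition}

\begin{proof}
We compare $\P(\sigma_1(H)>r)$ with $\P(\sigma_1(H')>r)$ for $r>0$. Both are $\negl$ for $r>\ell/(2N)$, by Lemma \ref{lem:rigid} with $\eps/2$ in place of $\eps$. So let $r\le\ell/(2N)$. Put $n=N-m$, and exchange the entries of the lower right $n\times n$ block one at a time. Let $R$ consist of the last $n$ rows of one of the intermediate matrices. The probability for that matrix is $\E\Psi_r(R)$.

We claim that $R$ satisfies the hypotheses of Lemma \ref{lem:analytic} with overwhelming probability. It is good by Lemma \ref{lem:good}. Moreover
\[
\tfrac Nn RR^\top=KK^\top+\tfrac1n\Xi^\top\Xi,
\]
where $K$ satisfies \eqref{eq:A1} and \eqref{eq:A2} in dimension $n$, and $\Xi$ is an independent $m\times n$ standard Gaussian matrix. Lemmas \ref{lem:rigid} and \ref{lem:shift} hold in dimension $n$ with the same $\ell$ and $m$, by the same proofs. Apply the latter with $k=1$ in an eigenbasis of $KK^\top$. The quantiles in dimension $n$ satisfy $\gamma_{\ell+2}^2\le1/n$, so $\frac NnRR^\top\ge\gamma_{\ell+1}^2\ge\ell^2/n^2$. Thus $\sigma_1(R)\ge\ell/N$, as claimed.

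Let $R^0$ be $R$ with the entry $(i,j)$ under exchange set to zero. With overwhelming probability $|R_{ij}|\le\ell N^{-1/2}\le m^{-16}/2$. Hence, outside a set of $R^0$ of probability $\negl$, the conclusion of Lemma \ref{lem:analytic} holds for $R^0$ on the disc $|x|<m^{-16}/2$. Cauchy's estimates then give
\[
\Psi_r(R^0+xe_ie_j^\top)=\sum_{k=0}^4c_k(R^0)\,x^k+O(\ell^C|x|^5)+\negl,\qquad|c_k(R^0)|\le\ell^C,
\]
for real $|x|\le m^{-16}/4$. Since $0\le\Psi_r\le1$, this extends to all real $x$ after increasing the constant in the remainder. The old and the new entry are independent of $R^0$. One exchange therefore changes $\E\Psi_r$ by at most $\ell^C(tN^{-2}+N^{-5/2})$, and there are fewer than $N^2$ exchanges.
\end{proof}

\subsection{Proof of Theorem \ref{thm:univ}}

Let $t=N^{-1/2}$ and $q=(1+t)^{-3}$. Let $b_{ij}$ be independent Bernoulli variables of mean $q$, independent of $H$, and define
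\[
K_{ij}=q^{-1/2}b_{ij}H_{ij},\qquad H'=\frac{K+\sqrt t\,G}{\sqrt{1+t}}.
\]
Both $K$ and $H'$ satisfy \eqref{eq:A1} and \eqref{eq:A2}, after decreasing $\theta$. A direct computation gives
\[
\E(h'_{ij})^3=\E h_{ij}^3,\qquad\E(h'_{ij})^4=(1+t)\,\E h_{ij}^4+\frac{6t+3t^2}{(1+t)^2}=\E h_{ij}^4+O(t).
\]
Make the first $m$ rows and columns of $H$ and of $H'$ Gaussian, by $4m$ applications of Proposition \ref{prop:replace}. Then compare the two resulting matrices by Proposition \ref{prop:compare}. This gives $d(H,H')\le\ell^CN^{-1/2}$. Theorem \ref{thm:smooth}, applied to $K$ with $\lambda=N^{-1/4}$, gives $d(H',G)\le\ell N^{-1/2}$.

Hence $d(H,G)\le\ell^CN^{-1/2}$. The density of $N\sigma_1(G)$ is at most $1$ by Lemma \ref{lem:density}, so the left side of \eqref{eq:univ} is at most $2d(H,G)$. As $\eps$ is arbitrarily small, the theorem follows. \qed

\appendix

\section{Auxiliary Results}\label{app:aux}

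The first result is the local law and its rigidity corollary \cite[Theorem 1.1 and (1.13)]{AEK14}. Here $m_{\rm sc}(\ii y)=\frac{\ii}{2}(\sqrt{y^2+4}-y)$ is the Stieltjes transform of the semicircle law.

\begin{lemma}\label{lem:local}
Let $H$ satisfy \eqref{eq:A1} and \eqref{eq:A2}, and fix $c>0$. Uniformly in $N^{-1+c}\le y\le1$ and $1\le k\le N-N^c$,
\[
\max_{a,b}\big|((\widetilde H-\ii y)^{-1})_{ab}-\delta_{ab}m_{\rm sc}(\ii y)\big|\prec(Ny)^{-1/2},\qquad|\sigma_k(H)-\gamma_k|\prec N^{-2/3}(N-k)^{-1/3}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
For $0\le k<N$, the gap $\gamma_{k+1}-\gamma_k$ is of order $N^{-2/3}(N-k)^{-1/3}$. With $j=\lfloor\ell/2\rfloor$, Lemma \ref{lem:local} therefore gives $\gamma_{k-j}\le\sigma_k(H)\le\gamma_{k+j}$ for all $k\le N-j$, with overwhelming probability. For $k>N-j$ we then have $\sigma_k(H)\ge\sigma_{N-j}(H)\ge\gamma_{k-\ell}$. For these $k$ we also have $\sigma_k(H)\le\|H\|\le N\le\gamma_{k+\ell}$ with overwhelming probability, by \eqref{eq:A2}.
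\end{proof}

For completeness we recall why monotonicity holds. The idea is \'Sniady's.

\begin{proof}[Proof of Lemma \ref{lem:mono}]
By continuity we may assume that $A$ and $B$ each have distinct positive singular values. Let $W_t$ be a matrix of independent standard Brownian motions. The squared singular values $x_k(t)$ of $A+W_t$ never collide and solve
\[
\dd x_k=2\sqrt{x_k}\,\dd\beta_k+b_k(x)\,\dd t,\qquad b_k(x)=N+\sum_{j\ne k}\frac{x_k+x_j}{x_k-x_j},
\]
with independent Brownian motions $\beta_k$, and this system has a unique strong solution \cite{Bru89,GM13}. Let $y(t)$ be the solution started from the squared singular values of $B$ and driven by the same $\beta$. Put $z=x-y$, so that $z(0)\le0$. Then
\[
b_k(x)-b_k(y)=\sum_{j\ne k}\frac{2(y_kz_j-y_jz_k)}{(x_k-x_j)(y_k-y_j)},
\]
and the denominators are positive. Stop when a gap falls below $1/L$ or a particle exceeds $L$. Until then, the last display is at most $C_L\sum_jz_j^+$ on $\{z_k>0\}$. Since $\dd\langle z_k\rangle\le4|z_k|\,\dd t$, the process $z_k$ has no local time at $0$. Tanaka's formula and Gronwall's lemma give $\E\sum_kz_k^+=0$ for the stopped process. Let $L\to\infty$ and take $t=\lambda^2/N$.
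\end{proof}

The next estimate is \cite[Theorem II.13]{DS01}. The case $a=1$ gives the bounds on lengths of Gaussian vectors that we use throughout.

\begin{lemma}\label{lem:gauss}
Let $a\le b$ and $u>0$. With probability at least $1-2e^{-u^2/2}$, all singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt b-\sqrt a-u,\sqrt b+\sqrt a+u]$.
\end{lemma}

\begin{lemma}\label{lem:density}
The density of $N\sigma_1(G)$ is at most $1$.
\end{lemma}

\begin{proof}
By the formula for the joint law of the singular values, the density of $\sigma_1(G)$ at $r$ is proportional to
\[
e^{-Nr^2/2}\int_{r<s_2<\dots<s_N}\ \prod_{k\ge2}(s_k^2-r^2)e^{-Ns_k^2/2}\prod_{2\le j<k}(s_k^2-s_j^2)\,\dd s.
\]
This is nonincreasing in $r$. The claim now follows from Edelman's bound $\P(N\sigma_1(G)\le x)\le x$, valid for all $x\ge0$ \cite{Ede88}.
\end{proof}

\section{Proofs for Quantitative Universality}\label{app:univ}

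\subsection{Proof of Lemma \ref{lem:clt}}\label{app:clt}

We bound a Wasserstein distance by integrating the velocity of an Ornstein--Uhlenbeck flow, as in \cite{OV00,LNP15,Bon20}. Here the flow runs at the matrix speed $\Omega$. We write $\|Z\|_p=(\E|Z|^p)^{1/p}$, and constants may depend on $p,\eps,\theta$.

\smallskip
\emph{Step 1: One coordinate.} Let $h$ be a coordinate of $X$, and let $g_0$ be an independent standard Gaussian. We claim that
\begin{equation}\label{eq:score}
\big\|\E[h-\alpha g_0\mid\alpha h+g_0]\big\|_p\le C\alpha^{2-2\eps}\qquad\text{for all }\alpha>0.
\end{equation}
The left side is at most $C(1+\alpha)$, so we may assume that $\alpha$ is small. Put $L=\log(1/\alpha)$. By Bayes' formula,
\[
\E[h-\alpha g_0\mid\alpha h+g_0=y]=\frac{\E\big[((1+\alpha^2)h-\alpha y)\,e^{w}\big]}{\E e^{w}},\qquad w=\alpha hy-\frac{\alpha^2h^2}2\le\frac{y^2}2.
\]
The denominator is at least $e^{-\alpha^2/2}$ by Jensen's inequality. Let $|y|\le L$, and replace $e^w$ by $1+\alpha hy$ in the numerator, which then equals $\alpha^3y$. The error is $O(\alpha^2L^C)$ on $\{|h|\le L^{3/\theta}\}$, by Taylor's formula. On the complement it is $O(e^{L^2/2-L^3/2})=O(\alpha^2)$, by \eqref{eq:A2}. So the conditional expectation is $O(\alpha^2L^C)$ for $|y|\le L$. The event $|\alpha h+g_0|>L$ has probability smaller than any power of $\alpha$, and by Cauchy--Schwarz it contributes $O(\alpha^2)$ to the norm. This proves \eqref{eq:score}.

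\smallskip
\emph{Step 2: Interpolation.} Let $g$ be a standard Gaussian vector independent of $X$. For $u>0$ set
\[
Z_u=\Omega^{-1}\big(e^{-u\Omega}X+(I-e^{-2u\Omega})^{1/2}g\big),\qquad\Lambda=\Lambda_u=(e^{2u\Omega}-I)^{-1/2}.
\]
The vector $Z_u$ is an invertible linear image of $\Lambda X+g$, and $\partial_uZ_u=-e^{-u\Omega}(X-\Lambda g)$. The law of $Z_u$ solves the continuity equation with velocity field $\E[\partial_uZ_u\mid Z_u]$. The speed of such a curve in the Wasserstein distance $W_p$ is at most the $L^p$ norm of its velocity field \cite[Theorem 8.3.1]{AGS08}. Since $\Omega\ge I$, we obtain
\begin{equation}\label{eq:Wp}
W_p(\Omega^{-1}X,\Omega^{-1}g)\le\int_0^\infty e^{-u}\,\big\|\E[X-\Lambda g\mid\Lambda X+g]\big\|_p\,\dd u.
\end{equation}

Fix $j$. Put $\alpha=|\Lambda e_j|$, $v=\Lambda e_j/\alpha$ and $g_0=\langle v,g\rangle$. Then $(X-\Lambda g)_j=X_j-\alpha g_0$. Also, $\Lambda X+g$ is the sum of $(\alpha X_j+g_0)v$ and a vector independent of $(X_j,g_0)$. By \eqref{eq:score} and Jensen's inequality, the $j$th coordinate of the conditional expectation in \eqref{eq:Wp} has $L^p$ norm at most $C\alpha^{2-2\eps}$. Moreover $\alpha^2\le\kappa/u$, because $\Lambda^2\le(2u\Omega)^{-1}$. As $p\ge2$, the right side of \eqref{eq:Wp} is at most
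\[
C\sqrt N\int_0^\infty e^{-u}(\kappa/u)^{1-\eps}\,\dd u\le C\sqrt N\,\kappa^{1-\eps}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:analytic}}\label{app:analytic}

\emph{Step 1: Perturbation of one entry.} For complex $x$, put $R_x=R+xe_ie_j^\top$ and
\[
V_x=(R_xR_x^\top-r^2)^{-1},\qquad L_x=\begin{pmatrix}-r^2/\eta&R_x\\R_x^\top&-\eta\end{pmatrix},\qquad L=L_0.
\]
The matrix $V_x$ exists exactly when $L_x$ is invertible, and then
\[
L_x^{-1}=\begin{pmatrix}\eta V_x&V_xR_x\\R_x^\top V_x&(R_x^\top V_xR_x-I)/\eta\end{pmatrix}.
\]
Since $\sigma_1(R)\ge\ell/N\ge2r$, this formula gives $\|L^{-1}\|\le C\eta N^2=Cm^6/\eta$.

Let $\cG=(\widetilde R-\ii\eta)^{-1}$ and $E=L-\cG^{-1}$, so that $\|E\|\le2\eta$. As $R$ is good, $|\cG_{ab}|\le2$ and $|\cG e_a|^2=\operatorname{Im}\cG_{aa}/\eta\le2/\eta$. The identities $L^{-1}=\cG-L^{-1}E\cG$ and $L^{-1}=\cG-\cG EL^{-1}$ give in turn
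\begin{equation}\label{eq:Linv}
|L^{-1}e_a|\le Cm^6\eta^{-1/2},\qquad|(L^{-1})_{ab}|\le Cm^6.
\end{equation}
Write $L_x=L+xUJU^\top$, where $U$ consists of two coordinate vectors and $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For $|x|<m^{-16}$, \eqref{eq:Linv} shows that $J+xU^\top L^{-1}U$ has an inverse of norm at most $2$. By the Woodbury identity, $L_x$ is invertible and
\begin{equation}\label{eq:Wood}
V_x-V_0=-\frac x\eta\,Z\,(J+xU^\top L^{-1}U)^{-1}Z^\top,\qquad\|Z\|^2\le\frac{Cm^{12}}\eta,
\end{equation}
where $Z$ is the real matrix formed by the first $N-m$ rows of $L^{-1}U$. In particular, by continuity, $\sigma_1(R_x)>r$ for all real $x$ in the disc.

\smallskip
\emph{Step 2: Integration of the Gaussian rows.} Let $\Xi$ be an $m\times(N-m)$ standard Gaussian matrix, and put $Y_x=N+\Xi V_x\Xi^\top$. Apply \eqref{eq:secular} with $q=m$ and $s=1/N$, and substitute $W=Y_x^{-1/2}\Xi_0$. For real $x$ in the disc this gives $\Psi_r(R_x)=\E f(x)$, where
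\[
f(x)=\frac{(\det Y_x)^{m/2}}{(2\pi)^{m^2/2}}\int_{\{W\in\R^{m\times m}:\ \sigma_1(W)>r\}}\exp\Big(-\frac12\Tr W^\top Y_xW\Big)\,\dd W\in[0,1].
\]
The positive matrix $V_0$ has at least $4m$ eigenvalues of size $\eta^{-2}$ or more, and $Z$ has two columns. By Lemma \ref{lem:gauss}, the event
\[
\mathcal E=\big\{Y_0\ge\eta^{-2},\ \|\Xi Z\|\le2\sqrt m\,\|Z\|\big\}
\]
has overwhelming probability. It does not depend on $x$.

On $\mathcal E$, formula \eqref{eq:Wood} gives $Y_x=Y_0^{1/2}(I+\Delta_x)Y_0^{1/2}$, where $\Delta_x$ is holomorphic in the disc and $\|\Delta_x\|\le Cm^{13}|x|\le m^{-2}$. Hence $\operatorname{Re}Y_x\ge(1-m^{-2})Y_0$ and $0<|\det Y_x|\le(1+m^{-2})^m\det Y_0$. So $f$ extends holomorphically to the disc. Bounding the integral by the Gaussian integral over all $W$, we get
\[
|f(x)|\le\Big(\frac{1+m^{-2}}{1-m^{-2}}\Big)^{m^2/2}\le3.
\]
The function $\psi(x)=\E[\mathbf 1_{\mathcal E}f(x)]$ has the required properties. \qed

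\end{document}
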